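\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb}
\title{Calibration and no-Regret with Partial Monitoring\\ and Infinitely Many Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{example}[proposition]{Example}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\maketitle

\begin{abstract}
In a finite game with partial monitoring, a player has strategies with no
regret in the sense of Rustichini. We keep finitely many actions and signals,
and bounded payoffs, but allow any set of outcomes. The theorem then fails,
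even for a polynomial game on an interval.

We give a geometric condition under which calibration yields a strategy with
no internal regret. If signals have full support, the condition is also
necessary for the existence of strategies with no external regret, provided
that this existence persists when small constants are added to the payoffs of
the actions. We also prove that, with at least two actions, all compact games
with a given range of signal laws have no-regret strategies if and only if
this range is a polytope.
\end{abstract}

\section*{Introduction}
Regret measures the performance of a player who faces an arbitrary sequence of
outcomes. Hannan~\cite{Hannan} showed that a player who observes the outcomes
can do asymptotically as well as if he had known their empirical distribution.
With partial monitoring he only receives random signals, and the most he can
learn about an outcome is its \textsl{flag}, the list of the laws of the signal
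under each of his actions. Rustichini~\cite{Rustichini} proved that he can
still obtain, almost surely, the payoff that the knowledge of the average flag
would have guaranteed. Such a strategy is called externally consistent.
Lugosi, Mannor and Stoltz~\cite{LMS} gave a construction, and Lehrer and
Solan~\cite{LehrerSolan} introduced the stronger notion of internal
consistency. Rates of convergence were then studied by
Perchet~\cite{PerchetOptimal}, by Mannor, Perchet and Stoltz~\cite{MPS} and by
Kwon and Perchet~\cite{KwonPerchet}.

\medskip
These works rely on the polyhedral structure of a game with finitely many
outcomes. Lattimore~\cite{Lattimore} characterized the minimax exponent of the
usual regret for infinite sets of outcomes, but his results on Rustichini's
regret also concern finite games. The closest earlier work is that of
Perchet~\cite{Perchet}, one of whose purposes was to remove this finiteness.
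His player makes calibrated forecasts of the flags and responds to them. This
succeeds when approximate best responses can be chosen locally constant in the
flag (Assumption~1 there). He verified the assumption in the \textsl{compact
case}, where outcomes form a compact convex set, when the range of the flags is
a polytope. To our knowledge, it was not known whether any such hypothesis is
needed for almost sure consistency, nor what the right one is.

\medskip
Some hypothesis is needed: Example~\ref{expoly} is a game with two actions,
three signals and polynomial data on $[0,1]$ in which no strategy is
consistent. Our main result, Theorem~\ref{main}, applies to any set of
outcomes, with finitely many actions and signals and bounded payoffs. Its
condition can be described as follows:
\begin{center}
\textsl{if the difference of two sequences of flags is square-summable,\\ then
their averages have asymptotically the same best responses.}
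\end{center}
Best responses are compared here for all the payoffs obtained by adding a small
constant, or \textsl{bonus}, to each action. The condition is sufficient for
internal consistency. When signals have full support, it is necessary for the
existence of externally consistent strategies for all small bonuses. Hence,
with full support and for an open dense set of bonuses, there are only two
possibilities: either some strategy is internally consistent against every
opponent, or every strategy is defeated by a sequence of outcomes fixed in
advance. The remaining nowhere dense set of bonuses is not classified.

\medskip
The theorem is stated in section~\ref{secmodel}, together with a geometric form
of the condition. Sufficiency is proved in section~\ref{secsuff}. We use the
calibration scheme of~\cite{Perchet}, but the player responds to a forecast
that has been moved towards the interior of the set of flags. Necessity is
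proved in section~\ref{secnec}, by Le Cam's two-point method (see
Tsybakov~\cite{Tsybakov}). Both parts come from a comparison of two scales. An
average of $n$ flags stays at a distance of order at least $1/n$ from the
boundary of the face that they generate, whereas noisy signals locate it only
up to $1/\sqrt n$. Square-summability enters as in Kakutani's
theorem~\cite{Kakutani} on product measures. For tests based on i.i.d.\
samples, criteria of a different, topological, kind are due to Dembo and
Peres~\cite{DemboPeres}.

In section~\ref{seccompact} we show that the polytope hypothesis
of~\cite{Perchet} cannot be replaced by any weaker hypothesis on the range
alone. This is a strategic counterpart of the theorem of Gale, Klee and
Rockafellar~\cite{GKR} on the continuity of convex functions. For
semi-algebraic games, our condition reduces to H\"older continuity and gives a
uniform polynomial rate. In general it is strictly weaker than Perchet's
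assumption: it holds in a compact game whose minimax regret is linear at every
horizon. Finally, we characterize the continuous signal structures with full
support for which Rustichini's theorem holds for all continuous payoffs.

\section{Regret with an arbitrary set of outcomes}\label{secmodel}
\subsection{External and internal regret}
Let $I$ and $S$ be finite sets of actions and signals, and let $J$ be any
nonempty set of outcomes. A game $\Gamma$ is given by a payoff mapping
$\rho:I\times J\to[-1,1]$ and a signal mapping $s:I\times J\to\Delta(S)$. They
are extended linearly to $\Delta(I)$ and to $\Delta(J)$, the set of finitely
supported probabilities on $J$. The flag of $y\in\Delta(J)$ is
$\mathbf{s}(y)=(s(i,y))_{i\in I}$. The range $\cS$ of $\mathbf{s}$ is a bounded
convex subset of the Euclidean space $\R^{I\times S}$, not necessarily closed.

At stage $n$, Player~1 selects $x_n\in\Delta(I)$, possibly at random, and draws
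$i_n$ with law $x_n$. Player~2, who may know the whole past, chooses $j_n\in J$
with flag $\mu_n$. The choices of the two players are independent given the
past, and we only require of Player~2 that $\rho(\cdot,j_n)$ and $\mu_n$ be
random variables. Player~1 observes a signal $s_n$ of law $s(i_n,j_n)$, and
nothing else. The \textsl{compact case} of~\cite{Perchet} is the one where $J$
is a compact convex set of pairs $(U,\mu)\in[-1,1]^I\times\Delta(S)^I$, with
payoff vector $U$ and flag $\mu$.

\medskip
For a bonus $b\in\R^I$, the game $\Gamma_b$ has the same signals and the
payoffs $\rho_b(i,j)=\rho(i,j)+b_i$. Define
\[W_b(x,\mu)=\inf_{y\in\mathbf{s}^{-1}(\mu)}\rho_b(x,y),\qquad
w_b(\mu)=\max_{x\in\Delta(I)}W_b(x,\mu),\]
and let $g_b(x,\mu)=w_b(\mu)-W_b(x,\mu)$. Thus $x$ is a best response to $\mu$
when $g_b(x,\mu)=0$. The following properties are immediate. The functions
$W_b(x,\cdot)$ and $w_b$ are convex on $\cS$, with oscillation at most $2$. The
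function $W_b(\cdot,\mu)$ is $(1+\|b\|_\infty)$-Lipschitz for $\|\cdot\|_1$.
The function $b\mapsto w_b(\mu)$ is convex and $1$-Lipschitz for
$\|\cdot\|_\infty$.

For $P\subset\Delta(I)$, let $N_n(P)=\{t\le n:x_t\in P\}$, and let
$\overline\mu_n(P)$ and $\overline\rho_n(P)$ be the averages of $\mu_t$ and of
$\rho_b(i_t,j_t)$ on this set. The regret on $P$ in $\Gamma_b$ is
\[\cR_n(P)=\frac{|N_n(P)|}{n}\Big(w_b\big(\overline\mu_n(P)\big)-\overline\rho_n(P)\Big),\]
and is $0$ if $N_n(P)$ is empty. We omit $P$ when $P=\Delta(I)$.

\begin{definition}
A strategy of Player~1 is externally consistent if, against every strategy of
Player~2, $\limsup_n\cR_n\le0$ almost surely. It is internally consistent if,
against every strategy of Player~2, almost surely
\[\limsup_{n\to\infty}\cR_n(P)\le0,\qquad\forall P\subset\Delta(I).\]
\end{definition}
The first notion is Rustichini's. The second one implies the first, and also
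the $0$-internal consistency with respect to actual payoffs
of~\cite[Definition~3.7]{Perchet}. Our negative results will take the following
form.

\begin{definition}
The game $\Gamma_b$ is obstructed if there is $\varepsilon>0$ such that, for
every strategy of Player~1, some deterministic sequence of outcomes gives
$\limsup_n\E[\cR_n]\ge\varepsilon$.
\end{definition}
Since $\cR_n$ is bounded, Fatou's lemma shows that an obstructed game has no
externally consistent strategy.

\begin{example}[A polynomial game]\label{expoly}
Let $I=\{1,2\}$, $J=[0,1]$ and $a\in[0,1)$. The payoffs are $\rho(1,j)=j$ and
$\rho(2,j)=a$. There are three signals whose probabilities, under both actions,
are
\[\frac{1+u}{4},\quad\frac{1+v}{4},\quad\frac{2-u-v}{4},\qquad
\mbox{with } u=j(1-j),\quad v=j(1-j)^2.\]
Identify the flag of $y$ with the expectation of $(u,v)$ under $y$. The least
mean of $j$ compatible with a flag is
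\[f(u,v)=u^2/v,\qquad f(0,0)=0.\]
Indeed, the mean is at least $u^2/v$ by the Cauchy--Schwarz inequality. If
$u>0$, then $0<v<u$, and $\lambda=u^3/(v(u-v))$ is at most $1$ by H\"older's
inequality. The probability with weight $\lambda$ on $1-v/u$ and $1-\lambda$ on
$0$ has flag $(u,v)$ and mean $u^2/v$.

We show in section~\ref{secend} that this game is obstructed for every
$a\in(0,1)$. The function $f$ is a classical example of a discontinuous convex
function, see Rockafellar~\cite[Section~10]{Rockafellar}.
\end{example}

\subsection{A criterion for consistency}
Throughout, $B$ is a nonempty bounded open convex subset of $\R^I$, for
instance a small cube around $0$. We compare two flags by the pseudo-distance
\[d_B(\mu,\mu')=\sup_{b,b'\in B}\Big[\big(w_b(\mu)-w_b(\mu')\big)-\big(w_{b'}(\mu)-w_{b'}(\mu')\big)\Big].\]
By Lemma~\ref{lemBR} below, it vanishes exactly when $\mu$ and $\mu'$ have the
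same best responses in all the games $\Gamma_b$, $b\in B$.

For $\nu\in\cS$, let $E(\nu)$ be the linear space of the vectors $z$ such that
$\nu\pm tz\in\cS$ for some $t>0$, and let $\cS(\nu)=\cS\cap(\nu+E(\nu))$. This
is the smallest face of $\cS$ containing $\nu$. Choose $r(\nu)>0$ such that
$\nu+z\in\cS$ whenever $z\in E(\nu)$ and $\|z\|\le r(\nu)$. We fix a point $c$
in the relative interior of $\cS$, so that $\cS(c)=\cS$, and we write
\[\mu^{\nu,\delta}=(1-\delta)\mu+\delta\nu,\qquad\mu^{\delta}=(1-\delta)\mu+\delta c.\]

\begin{definition}\label{defreg}
The game is regular on $B$ if, for every $\nu\in\cS$,
\[\omega_\nu(\eta)=\sup\Big\{d_B\big(\mu^{\nu,\delta},\mu^{\delta'}\big):\ \mu\in\cS(\nu),\ \delta,\delta'\in[\eta^{3/2},\eta]\Big\}\]
converges to $0$ as $\eta$ goes to $0$.
\end{definition}
In words, best responses are allowed to change as the flag approaches the
boundary, but they must change little when its depth is raised to a fixed
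power. The exponent $3/2$ plays no special role, see Lemma~\ref{lemchain}.

We say that signals have \textsl{full support} if there is $\kappa>0$ such that
each coordinate of $\mathbf{s}(j)$ is either zero for all $j$, or at least
$\kappa$ for all $j$.

\begin{theorem}\label{main}
Let $I$ and $S$ be finite and $J$ be arbitrary. Consider the statements:
\begin{enumerate}
\item[i)] for any two sequences in $\cS$ with $\sum_n\|\mu_n-\mu'_n\|^2<\infty$,
one has $d_B(\overline\mu_n,\overline\mu'_n)\to0$;
\item[ii)] the game is regular on $B$;
\item[iii)] every $\Gamma_b$, $b\in B$, has an internally consistent strategy;
\item[iv)] every $\Gamma_b$, $b\in B$, has an externally consistent strategy;
\item[v)] no $\Gamma_b$, $b\in B$, is obstructed.
\end{enumerate}
Then $i)\Leftrightarrow ii)\Rightarrow iii)\Rightarrow iv)\Rightarrow v)$. If
signals have full support, the five statements are equivalent.
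\end{theorem}
The implications $iii)\Rightarrow iv)\Rightarrow v)$ have already been noted.
The other ones are proved in sections~\ref{secstrat} and~\ref{secend}.

\begin{corollary}\label{corgeneric}
Assume that signals have full support. For every $b$ in an open dense subset of
$\R^I$, either the game is regular on a neighborhood of $b$ and $\Gamma_b$ has
an internally consistent strategy, or $\Gamma_b$ is obstructed.
\end{corollary}
\textbf{Proof: } The bonuses of the first kind form an open set. So do those of
the second kind, because replacing $b$ by $b'$ changes $\cR_n$ by at most
$2\|b-b'\|_\infty$. By Theorem~\ref{main}, every open cube is included in the
first set or meets the second one. $\hfill\Box$

\begin{remark}
Bonuses cannot be left out of the theorem. In Example~\ref{expoly} with $a=0$,
always playing action $1$ is consistent, although every small positive bonus on
action $2$ makes the game obstructed.
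\end{remark}

\begin{remark}
Suppose that each signal is replaced by a uniform one with probability
$\theta\in(0,1)$. Flags undergo an injective affine transformation, so $i)$ is
unaffected, and the new signals have full support. Hence, for arbitrary
signals, $i)$ is necessary and sufficient for $iv)$ to hold after the addition
of a small noise.
\end{remark}

\subsection{Three lemmas}
The first lemma is standard convex analysis.

\begin{lemma}\label{lemconvex}
\begin{enumerate}
\item[a)] Let $f$ be convex on $\cS$ with oscillation at most $2$. Let
$\mu,\nu\in\cS$, $\delta\in(0,1]$ and $z\in E(\nu)$ with
$\mu^{\nu,\delta}+z\in\cS$. Then
\[\big|f(\mu^{\nu,\delta}+z)-f(\mu^{\nu,\delta})\big|\le\frac{2\|z\|}{\delta\,r(\nu)}.\]
In particular $d_B(\mu^\delta,\mu'^{\,\delta})\le4\|\mu-\mu'\|/(\delta\,r(c))$
for all $\mu,\mu'\in\cS$.
\item[b)] Given a family of flags, let $\nu$ be the average of a finite
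subfamily with the same affine hull. Then the whole family lies in $\cS(\nu)$.
\end{enumerate}
\end{lemma}
\textbf{Proof: } a) Put $\pi=\mu^{\nu,\delta}$ and $t=\|z\|/(\delta r(\nu))$.
We may assume $0<t<1$. Both points $\pi\pm z/t$ belong to $\cS$, and convexity
on the line through them gives
\[t\big(f(\pi)-f(\pi-z/t)\big)\le f(\pi+z)-f(\pi)\le t\big(f(\pi+z/t)-f(\pi)\big).\]
For the last assertion, take $\nu=c$ and $f=w_b$.

b) If $\mu$ is in the subfamily, then $\nu\pm t(\mu-\nu)$ is a convex
combination of its elements for small $t>0$. So the subfamily, and hence its
affine hull, lies in $\nu+E(\nu)$. $\hfill\Box$

\medskip
The second lemma explains the role of bonuses. A lower bound can only force two
indistinguishable flags to share \textsl{some} good response, whereas the
strategy needs \textsl{every} good response to one of them to be good for the
other. On an open set of bonuses these requirements coincide. Let
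\[\varphi_b(\mu,\mu')=\min_{x\in\Delta(I)}\big[g_b(x,\mu)+g_b(x,\mu')\big].\]

\begin{lemma}\label{lemBR}
\begin{enumerate}
\item[a)] For every $b\in B$ there is a constant $C$ such that, for all $x$,
$\mu$ and $\mu'$,
\[g_b(x,\mu)\le C\big(g_b(x,\mu')+d_B(\mu,\mu')\big).\]
\item[b)] If two sequences of flags satisfy $\varphi_b(\pi_k,\pi'_k)\to0$ for
every $b\in B$, then $d_B(\pi_k,\pi'_k)\to0$.
\end{enumerate}
\end{lemma}
\textbf{Proof: } a) Choose $t\in(0,1]$ such that $(1-t)b-tU\in B$ for all
$U\in[-1,1]^I$. Let $y\in\mathbf{s}^{-1}(\mu)$, $U=\rho(\cdot,y)$ and
$b'=(1-t)b-tU$. Since $w_{-U}(\mu)\le0$, convexity in the bonus gives
\[w_{b'}(\mu)-w_b(\mu)\le-t\,w_b(\mu).\]
On the other hand,
\[w_{b'}(\mu')-w_b(\mu')\ge\langle b'-b,x\rangle-g_b(x,\mu')=-t\rho_b(x,y)-g_b(x,\mu').\]
Subtracting, we get $t\big(w_b(\mu)-\rho_b(x,y)\big)\le g_b(x,\mu')+d_B(\mu,\mu')$.
Taking the supremum over $y$ gives the result with $C=1/t$.

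\smallskip
b) Let $h_k(b)=w_b(\pi_k)-w_b(\pi'_k)$. Fix $b,b'\in B$ and an integer $m$, and
put $e=(b'-b)/m$ and $b(p)=b+pe$ for $0\le p\le m$. For a given $k$, let $x(p)$
attain $\varepsilon_p=\varphi_{b(p)}(\pi_k,\pi'_k)$. For both $\mu=\pi_k$ and
$\mu=\pi'_k$,
\[\langle e,x(p)\rangle-\varepsilon_p\le w_{b(p+1)}(\mu)-w_{b(p)}(\mu)\le\langle e,x(p+1)\rangle+\varepsilon_{p+1}.\]
Hence $|h_k(b(p+1))-h_k(b(p))|\le\langle e,x(p+1)-x(p)\rangle+\varepsilon_p+\varepsilon_{p+1}$.
The scalar products telescope, so
\[|h_k(b')-h_k(b)|\le\frac{2\|b'-b\|_\infty}{m}+2\sum_{p=0}^m\varphi_{b(p)}(\pi_k,\pi'_k).\]
Letting $k$ and then $m$ go to infinity, we obtain $h_k(b')-h_k(b)\to0$. The
convergence is uniform in $(b,b')$, because the $h_k$ are $2$-Lipschitz and $B$
is bounded. $\hfill\Box$

\begin{lemma}\label{lemchain}
Assume that the game is regular on $B$. For $p\ge1$, define
$\omega_{\nu,p}(\eta)$ like $\omega_\nu(\eta)$, with the interval
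$[\eta^p,\eta]$. Then $\omega_{\nu,p}(\eta)\to0$ as $\eta\to0$, for every
$\nu\in\cS$.
\end{lemma}
\textbf{Proof: } First, $d_B(\mu^{\nu,\delta},\mu^\delta)\le\omega_\nu(\delta)$.
Next, let $k$ be an integer with $(3/2)^k\ge p$. One goes from the larger of
$\delta,\delta'$ to the smaller in at most $k$ steps, each leading from some
$\xi\le\eta$ to a point of $[\xi^{3/2},\xi]$. By the triangle inequality,
$\omega_{\nu,p}(\eta)\le\sup_{\xi\le\eta}\omega_\nu(\xi)+k\sup_{\xi\le\eta}\omega_c(\xi)$.
$\hfill\Box$

\section{From calibration to internal consistency}\label{secsuff}
In this section $b\in B$ is fixed. The letter $C$ denotes constants that depend
only on the game, $c$, $B$ and $b$.

\subsection{Calibration of the flags}
We need a quantitative form of the construction
in~\cite[Section~2.2]{Perchet}, which combines ideas of
Blackwell~\cite{Blackwell}, Foster and Vohra~\cite{FosterVohra} and Hart and
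Mas-Colell~\cite{HartMasColell}. We include the proof because the dependence on
the grid matters.

Let $\{\mu(l),l\in L\}\subset\cS$ be a finite family such that every flag is
within $\theta$ of one of its elements. Let $x(l)\in\Delta(I)$, $l\in L$, have
all their coordinates at least $\gamma>0$. During $T$ stages, Player~1 chooses
a type $l_t\in L$ and uses $x_t=x(l_t)$. Denote by $N(l)$ the set of stages of
type $l$ and by $\overline\mu(l)$ the average flag on it. Define the error
\[\mathcal{E}=\frac1T\sum_{l\in L}\bigg(|N(l)|\,\big\|\overline\mu(l)-\mu(l)\big\|+\Big|\sum_{t\in N(l)}\big(\rho_b(i_t,j_t)-\rho_b(x(l),j_t)\big)\Big|\bigg),\]
where unused types contribute zero.

\begin{lemma}\label{lemcalib}
Player~1 can choose the types so that, against every strategy of Player~2,
\[\E[\mathcal{E}]\le\theta+C\left(\frac{|L|}{\gamma\sqrt T}\right)^{1/2}+C\left(\frac{|L|}{T}\right)^{1/2}.\]
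\end{lemma}
\textbf{Proof: } Let $\widehat s_t\in\R^{I\times S}$ have coordinate
$1/x(l_t)[i_t]$ at $(i_t,s_t)$ and zero elsewhere. Its norm is at most
$1/\gamma$, and its expectation given the past, $l_t$ and $j_t$ is $\mu_t$.

Let $R(l,z)$ be the $L\times L$ matrix whose only nonzero row is the $l$-th
one, with entries $\|z-\mu(l)\|^2-\|z-\mu(k)\|^2$, $k\in L$. It is affine in
$z$, and $\|R(l,z)\|^2\le C|L|/\gamma^2$ for $z=\widehat s_t$ or $z=\mu_t$. Put
\[Z_t=\sum_{u\le t}R(l_u,\widehat s_u),\qquad Z'_t=\sum_{u\le t}R(l_u,\mu_u).\]
Let $(a_{lk})$ be the positive part $Z_{t-1}^+$. Player~1 draws $l_t$ from an
invariant probability $\lambda$ of this matrix, that is, one satisfying
$\sum_k\lambda(k)a_{kl}=\lambda(l)\sum_ka_{lk}$ for all $l$. Given the past and
$j_t$, the expectation of $\langle Z_{t-1}^+,R(l_t,\widehat s_t)\rangle$ is then
\[\sum_{l,k}\lambda(l)a_{lk}\big(\|\mu_t-\mu(l)\|^2-\|\mu_t-\mu(k)\|^2\big)=0.\]
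Since $\|Z_t^+\|\le\|Z_{t-1}^++R(l_t,\widehat s_t)\|$, we obtain
$\E\|Z_T^+\|^2\le CT|L|/\gamma^2$. The same bound holds for $\E\|Z_T-Z'_T\|^2$,
as $Z_t-Z'_t$ is a martingale, and therefore for $\E\|(Z'_T)^+\|^2$.

The $(l,k)$ entry of $Z'_T$ is
$|N(l)|\big(\|\overline\mu(l)-\mu(l)\|^2-\|\overline\mu(l)-\mu(k)\|^2\big)$.
Choosing for each $l$ some $\mu(k)$ within $\theta$ of $\overline\mu(l)$ gives
\[\E\sum_l\frac{|N(l)|}{T}\|\overline\mu(l)-\mu(l)\|^2\le\theta^2+\frac{\sqrt{|L|}}{T}\,\E\|(Z'_T)^+\|\le\theta^2+\frac{C|L|}{\gamma\sqrt T}.\]
By Jensen's inequality, this bounds the first part of $\mathcal{E}$. The sums
in the second part are the coordinates of a martingale in $\R^L$ whose
increments have norm at most $C$. The expectation of its $\ell^1$-norm is thus
at most $C\sqrt{|L|T}$. $\hfill\Box$

\subsection{The strategy}\label{secstrat}
The idea is the following. Player~1 responds to his forecast as if it were at
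depth $1/m$ in $\cS$. At this depth $d_B$ is Lipschitz with a constant of order
$m$, so calibration with a precision $o(1/m)$ is enough. However, the true
average flag of a type may be arbitrarily close to the boundary, where
regularity gives no uniform control. We deal with this in the analysis only, by
sharing the flags of the first few stages among all later types. This leaves
the overall average unchanged, and gives each type a polynomially small depth
in a fixed face. Regularity then connects this depth to $1/m$.

\medskip
\textbf{Proof of $ii)\Rightarrow iii)$ in Theorem~\ref{main}:} Let $D=|I||S|$
and $q=6D+14$. The stages are divided into consecutive blocks, the $m$-th one
having length $T_m=m^q$. On this block Player~1 applies Lemma~\ref{lemcalib}
with $\theta=m^{-3}$, a grid of size $|L|\le Cm^{3D}$, and
\[x(l)=\Big(1-\frac1m\Big)x^*(l)+\frac1m\,\mathbf{u},\]
where $\mathbf{u}$ is uniform on $I$ and $x^*(l)$ is a best response to
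$\mu(l)^{1/m}$ in $\Gamma_b$. Thus $\gamma=1/(m|I|)$ and
\begin{equation}\label{eqresponse}
g_b\big(x(l),\mu(l)^{1/m}\big)\le C/m.
\end{equation}
By the choice of $q$, the error $\mathcal{E}_m$ of the block satisfies
$\E[\mathcal{E}_m]\le Cm^{-3}$. So $\sum_mm\mathcal{E}_m$ is almost surely
finite. We fix a play on which $m\mathcal{E}_m\to0$; the rest of the proof is
deterministic.

\medskip
Let $P\subset\Delta(I)$ and $A=\{t:x_t\in P\}$, which we may assume nonempty.
Call \textsl{cell} a nonempty set consisting of all the stages of one type in
one block. Then $A$ is a union of cells. By Lemma~\ref{lemconvex}~b), there is
$m_0\ge1$ such that all the flags $\mu_t$, $t\in A$, belong to $\cS(\nu)$,
where $\nu$ is the average flag on the $N_0\ge1$ stages of $A$ in the first
$m_0$ blocks.

Let $e\subset A$ be a cell of type $l$ in a block $m>m_0$. Denote by $N_e$ its
size, by $x_e=x(l)$ its mixed action and by $\nu_e\in\cS(\nu)$ its average
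flag. With $\delta_m=m^{-q-2}$, define
\[\nu'_e=(1-\delta_m)\nu_e+\delta_m\nu,\qquad\beta_e=\frac{\delta_mN_e}{1-\delta_m}.\]
Then
\begin{equation}\label{eqshare}
N_e\nu_e+\beta_e\nu=(N_e+\beta_e)\nu'_e\qquad\mbox{and}\qquad\sum_e\beta_e\le\frac32\sum_{m\ge2}\frac1{m^2}\le1\le N_0.
\end{equation}
Moreover, by Lemma~\ref{lemconvex}~a),
\[d_B\big(\nu'_e,\mu(l)^{1/m}\big)\le d_B\big(\nu'_e,\nu_e^{1/m}\big)+d_B\big(\nu_e^{1/m},\mu(l)^{1/m}\big)\le a_m+Cm\|\nu_e-\mu(l)\|,\]
where $a_m=\omega_{\nu,q+2}(1/m)$ goes to $0$ by Lemma~\ref{lemchain}.
Lemma~\ref{lemBR}~a) and (\ref{eqresponse}) now give
\begin{equation}\label{eqgap}
g_b(x_e,\nu'_e)\le C\Big(\frac1m+a_m+m\|\nu_e-\mu(l)\|\Big).
\end{equation}

Consider a stage $n$ in block $M+1$, with $M\ge m_0$. In the next two formulas
the sums run over the cells of $A$ in blocks $m_0+1,\dots,M$. By
(\ref{eqshare}), the sum of the flags on $N_n(P)$ is made of the terms
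$(N_e+\beta_e)\nu'_e$, of $(N_0-\sum_e\beta_e)\nu$, and of at most $T_{M+1}$
flags of the current block. As $w_b$ is convex and bounded,
\[|N_n(P)|\,w_b\big(\overline\mu_n(P)\big)\le\sum_eN_e\,w_b(\nu'_e)+C(N_0+T_{M+1}).\]
By the definition of $W_b$ and its convexity in the flag,
\[\sum_e\sum_{t\in e}\rho_b(x_e,j_t)\ge\sum_eN_eW_b(x_e,\nu_e)\ge\sum_eN_eW_b(x_e,\nu'_e)-2\sum_e\beta_e.\]
Replacing $\rho_b(x_e,j_t)$ by the actual payoff $\rho_b(i_t,j_t)$ costs at
most $T_m\mathcal{E}_m$ on block $m$. Together with (\ref{eqgap}), these
inequalities yield
\begin{equation}\label{eqfinal}
n\,\cR_n(P)\le C(N_0+T_{M+1})+C\sum_{m=m_0+1}^MT_m\Big(\frac1m+a_m+m\mathcal{E}_m\Big).
\end{equation}
Since $n\ge\sum_{m\le M}T_m\ge M^{q+1}/(q+1)$, the right-hand side is $o(n)$.
$\hfill\Box$

\subsection{Remarks on the strategy}\label{secremarks}
\begin{itemize}
\item[a)] The strategy depends neither on $B$ nor on the moduli $\omega_\nu$.
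In particular, Player~1 does not have to find the face in which Player~2 plays.

\item[b)] Assume that $d_B(\mu,\mu^\delta)\le C\delta^\alpha$ for all $\mu$ and
$\delta$, with $\alpha\in(0,1]$. Then no sharing is needed. Taking
$\nu'_e=\nu_e$, we get (\ref{eqfinal}) with $m_0=N_0=0$ and $a_m=Cm^{-\alpha}$,
for all $P$ at once. Hence, uniformly over the strategies of Player~2,
\[\E\Big[\sup_P\cR_n(P)\Big]\le Cn^{-\alpha/(q+1)}.\]

\item[c)] In the compact case, the strategy has no regret against any constant
outcome, even if the game is not regular. Indeed, if $\mu$ is its flag, then
$\nu'_e=\nu_e=\mu$ and one can take $a_m=d_B(\mu,\mu^{1/m})$. This goes to $0$
because each $w_{b'}$ is convex and lower semicontinuous, hence continuous on
segments, and depends on $b'$ in a $1$-Lipschitz way.
\end{itemize}

\section{From consistency to regularity}\label{secnec}
\subsection{Traps}
Suppose that Player~2 switches to a flag of depth $\delta$. After a number of
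stages that is a large multiple of $1/\delta$, the past no longer affects the
benchmark. But Player~1 may need about $1/\delta^2$ stages to tell this flag
from another one at distance $\delta$. Player~2 exploits this delay again and
again, with smaller and smaller depths.

Write $K(\mu,\mu')$ for the largest, over $i\in I$, of the Kullback--Leibler
divergences $\mathrm{KL}(\mu^i\,\|\,\mu'^{\,i})$. If $\mu$ and $\mu'$ have the
same support and their positive coordinates are at least $\kappa$, the
comparison with the $\chi^2$ divergence gives
\begin{equation}\label{eqKL}
K(\mu,\mu')\le\|\mu-\mu'\|^2/\kappa.
\end{equation}

\begin{definition}
A trap is a sequence $(\pi_k,\pi'_k,n_k)$ of two flags and an integer, with
\[\pi_k=(1-\delta_k)\zeta_k+\delta_k\nu,\qquad\pi'_k=(1-\delta'_k)\zeta'_k+\delta'_k\nu',\]
where $\nu,\nu'\in\cS$ are fixed, $\zeta_k\in\cS(\nu)$,
$\zeta'_k\in\cS(\nu')$ and $\delta_k,\delta'_k\in(0,1]$, such that
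\[n_k\min(\delta_k,\delta'_k)\to\infty\qquad\mbox{and}\qquad n_k\|\pi_k-\pi'_k\|^2\to0.\]
It is invisible if moreover $n_kK(\pi_k,\pi'_k)\to0$.
\end{definition}
With full support, every trap is invisible by (\ref{eqKL}).

After extraction of a subsequence, any trap is \textsl{sparse}: $(n_k)$ is
increasing, $n_{k-1}=o\big(n_k\min(\delta_k,\delta'_k)\big)$ and
$\sum_kn_k\|\pi_k-\pi'_k\|^2<\infty$. Further extractions preserve this. With
$n_0=0$, a sparse trap defines two sequences of flags by
\[\mu_t=\pi_k,\qquad\mu'_t=\pi'_k,\qquad\mbox{for }n_{k-1}<t\le n_k.\]
Their difference is square-summable. The vector $\overline\mu_{n_k}-\pi_k$
belongs to $E(\nu)$ and has norm $O(n_{k-1}/n_k)=o(\delta_k)$, and similarly
for the second sequence. So Lemma~\ref{lemconvex}~a) gives, uniformly in $b$,
\begin{equation}\label{eqforget}
w_b(\overline\mu_{n_k})-w_b(\pi_k)\to0\qquad\mbox{and}\qquad w_b(\overline\mu'_{n_k})-w_b(\pi'_k)\to0.
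\end{equation}

\begin{proposition}\label{proptrap}
If some invisible trap satisfies $\limsup_k\varphi_b(\pi_k,\pi'_k)>0$, then
$\Gamma_b$ is obstructed.
\end{proposition}
\textbf{Proof: } Let $\Lambda=1+\|b\|_\infty$. By extraction, we may assume that
the trap is sparse and that, for some $\alpha>0$,
\[\varphi_b(\pi_k,\pi'_k)\ge\alpha\quad\forall k,\qquad\sum_kn_kK(\pi_k,\pi'_k)\le\frac{\alpha^2}{8\Lambda^2}.\]
Fix a strategy of Player~1. Each of the sequences $(\mu_t)$ and $(\mu'_t)$
induces a law on his actions and signals. By the chain rule and Pinsker's
inequality, these laws are at $\ell^1$-distance at most $\alpha/(2\Lambda)$ on
any finite horizon. Let $\overline x_k$ and $\overline x'_k$ be the expected
empirical distributions of his actions on $(n_{k-1},n_k]$ under the two laws.
Then $\|\overline x_k-\overline x'_k\|_1\le\alpha/(2\Lambda)$, so
\[g_b(\overline x_k,\pi_k)+g_b(\overline x'_k,\pi'_k)\ge\alpha/2.\]
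One of the two terms, say the first, is at least $\alpha/4$ for infinitely many
$k$.

Choose $y_k\in\mathbf{s}^{-1}(\pi_k)$ with
$\rho_b(\overline x_k,y_k)\le W_b(\overline x_k,\pi_k)+1/k$. Draw the outcomes
independently, with law $y_k$ on $(n_{k-1},n_k]$. Actions and signals then have
the law induced by $(\mu_t)$, and $i_t$ is independent of $j_t$. Hence
\[\E[\overline\rho_{n_k}]\le W_b(\overline x_k,\pi_k)+o(1).\]
The realized average flag at stage $n_k$ takes finitely many values, and its
expectation is $\overline\mu_{n_k}$. By Jensen's inequality and
(\ref{eqforget}), $\E[\cR_{n_k}]\ge g_b(\overline x_k,\pi_k)-o(1)$. Finally, by
Fatou's lemma,
\[\E\Big[\limsup_k\E\big[\cR_{n_k}\,\big|\,(j_t)_{t\ge1}\big]\Big]\ge\frac\alpha4.\]
So some deterministic sequence of outcomes gives
$\limsup_n\E[\cR_n]\ge\alpha/4$. $\hfill\Box$

\subsection{End of the proof of Theorem~\ref{main}}\label{secend}
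\textbf{Proof of $i)\Rightarrow ii)$ and, with full support, of
$v)\Rightarrow ii)$:} Assume that the game is not regular on $B$. There are
$\nu\in\cS$, $\alpha>0$, $\eta_k\to0$, $\zeta_k\in\cS(\nu)$ and
$\delta_k,\delta'_k\in[\eta_k^{3/2},\eta_k]$ such that
\[\pi_k=(1-\delta_k)\zeta_k+\delta_k\nu\qquad\mbox{and}\qquad\pi'_k=(1-\delta'_k)\zeta_k+\delta'_kc\]
satisfy $d_B(\pi_k,\pi'_k)\ge\alpha$. Let $n_k=\lceil\eta_k^{-7/4}\rceil$. Then
$n_k\min(\delta_k,\delta'_k)\ge\eta_k^{-1/4}$ and
$n_k\|\pi_k-\pi'_k\|^2=O(\eta_k^{1/4})$. This is a trap, which we may assume
sparse.

By (\ref{eqforget}), its two sequences satisfy
$\liminf_kd_B(\overline\mu_{n_k},\overline\mu'_{n_k})\ge\alpha$, so $i)$ fails.
By Lemma~\ref{lemBR}~b), there is $b\in B$ with
$\limsup_k\varphi_b(\pi_k,\pi'_k)>0$. With full support the trap is invisible,
so $\Gamma_b$ is obstructed and $v)$ fails. $\hfill\Box$

\medskip
\textbf{Proof of $ii)\Rightarrow i)$:} Let $(\mu_n)$ be a sequence in $\cS$. By
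Lemma~\ref{lemconvex}~b), it lies in $\cS(\nu)$ with $\nu=\overline\mu_N$, for
some $N$. For $n>N$ we can write $\overline\mu_n=(1-N/n)\zeta_n+(N/n)\nu$, with
$\zeta_n\in\cS(\nu)$. Put $\eta_n=n^{-1/4}$. Lemma~\ref{lemchain} with $p=4$
gives $d_B(\overline\mu_n,\zeta_n^{\eta_n})\to0$.

Define $\zeta'_n$ in the same way from $(\mu'_n)$. If the difference of the two
sequences is square-summable, the Cauchy--Schwarz inequality gives
$\|\zeta_n-\zeta'_n\|=O(n^{-1/2})$. Hence
$d_B\big(\zeta_n^{\eta_n},(\zeta'_n)^{\eta_n}\big)=O(n^{-1/4})$ by
Lemma~\ref{lemconvex}~a), and the triangle inequality concludes.
$\hfill\Box$

\medskip
\textbf{Example~\ref{expoly}, continued:} Let $a\in(0,1)$ and let $\zeta_k$ be
the flag of the outcome $1-1/k$, whose coordinates are $u\sim k^{-1}$ and
$v\sim k^{-2}$. Write $c=(u_c,v_c)$, with $v_c>0$. For $\tau>0$ and
$\delta_k=\tau/(v_ck^2)$, we have $f(\zeta_k^{\delta_k})\to1/(1+\tau)$. Let
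$\pi_k$ and $\pi'_k$ be these flags, for large $k$, for the two values of
$\tau$ giving the limits $(1+a)/2$ and $a/2$. With $n_k=k^3$ they form an
invisible trap. Since $W_0(x,\mu)=x[1]f(\mu)+x[2]a$, we have
$\varphi_0(\pi_k,\pi'_k)\to\min(a,1-a)/2$. The game is therefore obstructed.

\section{Compact and semi-algebraic games}\label{seccompact}
\subsection{The range must be a polytope}
No assumption on the support of the signals is made in the next statement. Its
``if'' part is due to Perchet~\cite[Section~3]{Perchet}.

\begin{theorem}\label{theopolytope}
Let $|I|\ge2$ and let $\cS\subset\Delta(S)^I$ be nonempty, compact and convex.
All the games of the compact case with range $\cS$ have an externally
consistent strategy if and only if $\cS$ is a polytope. The same holds for
internal consistency.
\end{theorem}
\textbf{Proof: } In the compact case $w_b$ is lower semicontinuous. A convex
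function on a polytope is upper semicontinuous
(\cite{GKR}, or~\cite[Theorem~10.2]{Rockafellar}). So if $\cS$ is a polytope,
$(b,\mu)\mapsto w_b(\mu)$ is uniformly continuous on $B\times\cS$, and the game
is regular on every $B$.

\medskip
Assume that $\cS$ is not a polytope. A compact convex set is the closed convex
hull of its exposed points (Straszewicz's theorem,
see~\cite[Section~18]{Rockafellar}), so $\cS$ has infinitely many of them. We
can thus find exposed points $\zeta_k$, $k\ge1$, having the same support and
lying in pairwise disjoint open balls. Let $\nu$ be the average of finitely
many of them with the same affine hull as the whole sequence. Then
$\zeta_k\in\cS(\nu)$ for all $k$. The flag $\nu$ has the same support as the
$\zeta_k$, and it differs from all of them since it is not extreme.

Let $h_k$ be an affine function that vanishes at $\zeta_k$, is positive on the
rest of $\cS$ and equals $1$ at $\nu$. Let $\kappa_k$ be the smallest positive
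coordinate of $\zeta_k$ and $\nu$. By compactness, we can choose
$0<\delta_k\le\min(\kappa_k^4,1/k)$ so that the caps
$\{\mu\in\cS:h_k(\mu)\le\delta_k\}$ are pairwise disjoint. The function
\[f(\mu)=\sup_k\big(1-h_k(\mu)/\delta_k\big)^+\]
is convex and lower semicontinuous, with values in $[0,1]$. Single out an
action $1\in I$ and consider the compact convex set of outcomes
\begin{equation}\label{eqepi}
J=\Big\{(U,\mu):\ \mu\in\cS,\ f(\mu)\le U^1\le1,\ U^i=1/2\mbox{ for }i\ne1\Big\}.
\end{equation}
Its range is $\cS$, and $W_0(x,\mu)=x[1]f(\mu)+(1-x[1])/2$.

Let $\pi_k=\zeta_k^{\nu,\delta_k/4}$, $\pi'_k=\zeta_k^{\nu,\delta_k}$ and
$n_k=\lceil\delta_k^{-3/2}\rceil$. This is a trap. It is invisible, because
(\ref{eqKL}) gives
$n_kK(\pi_k,\pi'_k)=O(\delta_k^{1/2}/\kappa_k)=O(\delta_k^{1/4})$. Since
$f(\pi_k)=3/4$ and $f(\pi'_k)=0$, we have $\varphi_0(\pi_k,\pi'_k)=1/4$. By
Proposition~\ref{proptrap} the game is obstructed. $\hfill\Box$

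\subsection{Semi-algebraic games}
Call a game semi-algebraic if the set
$\{(\rho(\cdot,j),\mathbf{s}(j)),\,j\in J\}$ is semi-algebraic. This is the
case when payoffs and signal laws are polynomials on a set $J$ defined by
finitely many polynomial inequalities. We use two classical facts (see Bochnak,
Coste and Roy~\cite{BCR}). Sets and functions defined by first-order formulas
from semi-algebraic data are semi-algebraic. A semi-algebraic function of
$\eta>0$ is, near $0$, either identically zero or equivalent to a nonzero
multiple of a rational power of $\eta$.

\begin{theorem}\label{theosemi}
Consider a semi-algebraic game and an open cube $B$. The game is regular on $B$
if and only if there are $C,\beta>0$ such that
\[d_B(\mu,\mu')\le C\|\mu-\mu'\|^\beta,\qquad\forall\mu,\mu'\in\cS.\]
In that case there is $\beta'>0$ such that every $\Gamma_b$, $b\in B$, has a
strategy with $\E[\sup_P\cR_n(P)]=O(n^{-\beta'})$, uniformly over the
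strategies of Player~2.
\end{theorem}
With full support there is thus nothing in between: either one of these games
is obstructed, or all of them have a uniform polynomial rate.

\medskip
\textbf{Proof: } The H\"older bound clearly implies regularity. Conversely,
assume that the game is regular. By Carath\'eodory's theorem, $\cS$,
$(b,\mu)\mapsto w_b(\mu)$ and $d_B$ are semi-algebraic. So is the bounded
function
\[\Omega(\eta)=\sup\big\{d_B(\mu^\delta,\mu^\eta):\ \mu\in\cS,\ 0<\delta\le\eta\big\},\]
which therefore has a limit at $0$.

Suppose that this limit exceeds some $\varepsilon>0$. For small $\eta$, let
$\delta^*(\eta)$ be the supremum of the $\delta\in(0,\eta]$ such that
$d_B(\mu^\delta,\mu^\eta)>\varepsilon$ for some $\mu$. This function is
positive and semi-algebraic, so $\delta^*(\eta)>\eta^p$ near $0$ for some
$p\ge1$. Then $\omega_{c,p}(\eta)>\varepsilon$ near $0$, which contradicts
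Lemma~\ref{lemchain}.

Hence $\Omega$ tends to $0$, and $\Omega(\eta)\le C\eta^\alpha$ for some
$\alpha\in(0,1]$. Taking $\nu=\mu$ in Definition~\ref{defreg} shows that
$d_B(\mu,\mu^\delta)\to0$ as $\delta\to0$, for each $\mu$. Therefore
$d_B(\mu,\mu^\eta)\le C\eta^\alpha$ for all $\mu$, and remark~b) of
section~\ref{secremarks} gives the rate. Finally, by Lemma~\ref{lemconvex}~a),
$d_B(\mu,\mu')\le C(\eta^\alpha+\|\mu-\mu'\|/\eta)$. The choice
$\eta=\min(1,\|\mu-\mu'\|^{1/2})$ gives the H\"older bound. $\hfill\Box$

\subsection{Consistency without a rate}
Outside the semi-algebraic class, regularity does not imply continuity. Nor can
almost sure consistency be read from the minimax regret.

\begin{proposition}\label{propnorate}
There is a game of the compact case, with two actions and three signals of full
support, that is regular on every $B$, but where for every strategy of Player~1
and every $n$,
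\[\sup_{j_1,\dots,j_n}\E[\cR_n]\ge1/4.\]
\end{proposition}
\textbf{Proof: } Signals do not depend on the action, and their laws form a
small disc in the interior of $\Delta(S)$. Identify $\cS$ with the unit disc,
and take $c=0$. Choose distinct unit vectors $\zeta_k$ and numbers
$\theta_k\in(0,1)$ going to $0$ such that, with
$h_k(\mu)=1-\langle\zeta_k,\mu\rangle$, the caps $\{h_k\le\theta_k\}$ are
pairwise disjoint. Consider the game (\ref{eqepi}) with $f=\sup_kf_k$, where
\[f_k(\mu)=\frac1k\sum_{p=0}^{k-1}\Big(1-\frac{h_k(\mu)}{\theta_{k,p}}\Big)^+,\qquad\theta_{k,p}=\theta_k^{4^p}.\]
For every $B$ we have $d_B(\mu,\mu')\le2|f(\mu)-f(\mu')|$.

If $\|\nu\|=1$, then $\cS(\nu)=\{\nu\}$, and $\omega_\nu(\eta)\to0$ because $f$
is continuous on segments. Let $\|\nu\|<1$, $\mu\in\cS$ and
$\delta,\delta'\in[\eta^{3/2},\eta]$. For $\eta$ small enough, depending only
on $\nu$, the values of $h_k$ at $\mu^{\nu,\delta}$ and $\mu^{\delta'}$ are at
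least $\eta^2$ and differ by at most $2\eta$. A term with
$\theta_{k,p}\le\eta^2$ vanishes at both points. A term with
$\theta_{k,p}\ge\sqrt\eta$ changes by at most $2\sqrt\eta$. At most one term is
of neither kind, so
\[\big|f_k(\mu^{\nu,\delta})-f_k(\mu^{\delta'})\big|\le2\sqrt\eta+1/k.\]
Since each $f_k$ is also Lipschitz, the left-hand side goes to $0$ with $\eta$,
uniformly in $k$ and $\mu$. The game is therefore regular.

On the other hand, $f(\zeta_k)=1$ and $f((1-\theta_k)\zeta_k)=0$. Consider the
two constant outcomes with these flags and with $U^1=1$ and $U^1=0$
respectively. If $\xi_k$ and $\xi'_k$ are the corresponding expected
frequencies of action $1$ up to stage $n$, the expected regrets are
$(1-\xi_k)/2$ and $\xi'_k/2$. For fixed $n$, $\xi_k-\xi'_k\to0$ as
$k\to\infty$, so the sum of these regrets tends to $1/2$. $\hfill\Box$

\medskip
In this game, arbitrarily close flags have no common $\varepsilon$-best
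response for $\varepsilon<1/4$. Assumption~1 of~\cite{Perchet} thus fails,
although internally consistent strategies exist.

\subsection{Signals that are suitable for all payoffs}
Let $J$ be a compact metric space and $\mathbf{s}$ be continuous. Denote by
$Y(\mu)$ the set of Borel probabilities on $J$ with flag $\mu$. Let $d_H$ be
the Hausdorff distance associated with the Kantorovich metric.

\begin{corollary}
Assume that $|I|\ge2$ and that signals have full support. Externally (or
internally) consistent strategies exist for all continuous payoffs if and only
if, for any two sequences in $\cS$,
\[\sum_n\|\mu_n-\mu'_n\|^2<\infty\quad\Longrightarrow\quad d_H\big(Y(\overline\mu_n),Y(\overline\mu'_n)\big)\to0.\]
If $J$ and $\mathbf{s}$ are semi-algebraic, this holds if and only if $Y$ is
continuous on $\cS$.
\end{corollary}
\textbf{Proof: } For a continuous $U:J\to\R$, let
$f_U(\mu)=\min_{y\in Y(\mu)}\int U\,dy$. By Carath\'eodory's theorem the
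minimum is attained by a finitely supported $y$, so
$W_b(x,\cdot)=f_{\rho_b(x,\cdot)}$. The sets $Y(\mu)$ are convex and compact,
so Kantorovich duality and the minmax theorem give
\[d_H\big(Y(\mu),Y(\mu')\big)=\sup\big\{|f_U(\mu)-f_U(\mu')|:\ U\mbox{ is $1$-Lipschitz}\big\}.\]
The mapping $U\mapsto f_U$ is $1$-Lipschitz for the uniform norm. Lipschitz
functions are dense, and the $1$-Lipschitz ones form a compact set modulo
constants. Hence, along any sequence of pairs of flags, $d_H$ goes to $0$ if
and only if $f_U(\mu)-f_U(\mu')$ goes to $0$ for every continuous $U$. The
convergence is then uniform on compact sets of functions $U$. So the condition
of the corollary implies $i)$ for all continuous payoffs.

Conversely, let $\|U\|_\infty\le1$ and consider the game where one action pays
$U$ and the others pay $0$. Giving the bonuses $1$ and $-1$ to this action
shows that $d_B(\mu,\mu')\ge|f_U(\mu)-f_U(\mu')|$ for $B=(-2,2)^I$. The
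implication $iv)\Rightarrow i)$ then gives the condition.

In the semi-algebraic case, Theorem~\ref{theosemi} applied to the same game
shows that $f_U$ is continuous when $U$ is a polynomial. By density it is
continuous for every continuous $U$, so $Y$ is continuous. The converse follows
from the compactness of $\cS$. $\hfill\Box$

\section*{Concluding remarks}
With finitely many actions and signals, the number of outcomes is not what
decides whether regret can be avoided. For signals with full support and a
generic bonus, the question is settled by the behavior of best responses near
the boundary of the set of flags. Whenever a consistent strategy then exists,
one is obtained by calibration, and external and internal consistency are
equivalent. We have not characterized consistency for the nowhere dense set of
bonuses left out by Corollary~\ref{corgeneric}, nor for signals without full
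support, where our condition is only shown to be sufficient. The proofs also
use in an essential way that flags lie in a finite-dimensional space.

\end{document}
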